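# The Limits of the Recency Heuristic in Asynchronous Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal-difference (TD) method obeys the recency heuristic if the weight it gives to a TD error never rises with the delay. Daley, Machado, and White (2024) showed that such methods converge in the tabular setting, and that their contraction argument also tolerates small violations. How far can this guarantee be extended, if it must still hold for every order of updates? We prove that: 1) a summable eligibility curve converges for every discount factor and update order if and only if it obeys the heuristic, 2) for a class of returns with truncated tails, a single rise of size $\varepsilon$ permits divergence at horizon $\Theta(1/\varepsilon)$, so the contraction argument is tight, and 3) for the corresponding long-tailed returns, including perturbed $\lambda$-returns, the threshold is $\exp(\Theta(1/\varepsilon))$. The heuristic therefore cannot be weakened, although a violation can remain harmless at horizons exponentially longer than contraction certifies.

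## 1 Introduction

A multistep TD method assigns credit through an eligibility curve, which specifies how strongly a state learns from each later TD error. The curves of TD($\lambda$) (Sutton, 1988) and $n$-step returns (Watkins, 1989) are nonincreasing. Curves that rise after a delay are a natural response to delayed rewards, and the idea dates to Klopf (1972).

Daley et al. (2024) studied whether such curves are compatible with TD learning. They identified nonincreasing curves with convex combinations of $n$-step returns, which are maximum-norm contractions, and they showed that a delayed pulse can diverge. Between these cases lie all curves with a mild violation. Their contraction test accepts these curves at some discount factors and is inconclusive at the others.

Contraction gives a strong guarantee: states may be updated in any order (Tsitsiklis, 1994; Bertsekas & Tsitsiklis, 1996). Planning methods that choose their own order, such as prioritized sweeping (Moore & Atkeson, 1993), rely on this freedom. We ask which other curves have the same guarantee.

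Existing theory does not settle the question. Chazan & Miranker (1969) proved that a weighted maximum-norm contraction is necessary for asynchronous linear iterations, but their updates may read outdated values. When every update reads the current table, stability is harder to decide and has no finite algebraic criterion for general matrices (Kozyakin, 1990). A recent analysis of arbitrary orders through the absolute Bellman error (arXiv:2612.31756) concerns one-step TD, where no negative weights arise.

We first show that every violation by a summable curve causes divergence in some small, on-policy, tabular problem. We then determine how long the horizon $1/(1-\gamma)$ must be for this to happen. The answer depends on the tail of the curve. For long tails, we prove convergence far beyond the point where contraction fails, and our counterexample shows that the new bound is optimal up to a constant in the exponent.

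## 2 Background

We consider a finite Markov reward process (MRP) with state set $\mathcal S$, transition matrix $P$, bounded rewards, discount factor $\gamma\in[0,1)$, and value function $v_\pi$.

**Eligibility Curves and Backups.** A *curve* is a real sequence $(h_i)_{i\ge0}$ with $h_0=1$ and $\sum_i|h_i|<\infty$. A *backup* of state $s$ draws a fresh trajectory from $S_0=s$ and performs

$$v(s)\gets v(s)+\alpha\sum_{i\ge0}h_i\gamma^i\big(R_i+\gamma v(S_{i+1})-v(S_i)\big).$$

Its target gives weight $c_n:=h_{n-1}-h_n$ to the $n$-step return, and these weights sum to one. We write $\ell:=\sum_i h_i$. The error $e:=v-v_\pi$ evolves as

$$e(s)\gets(1-\alpha)e(s)+\alpha\big((Ce)(s)+\omega\big),\qquad C:=\sum_{n\ge1}c_n(\gamma P)^n, \tag{1}$$

where $\omega$ has conditional mean zero and $|\omega|=O(1+\|e\|_\infty)$.

**Recency and Contraction.** The *weak recency heuristic* of Daley et al. (2024) requires $h_i\ge h_{i+1}\ge0$ for all $i$. Equivalently, every $c_n$ is nonnegative, and the return is called *convex*. Their sufficient condition for convergence is

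$$\sum_{n\ge1}|c_n|\gamma^n<1. \tag{2}$$

## 3 Formalizing Order-Independent Convergence

A *schedule* selects a state $s_t$ and a step size $\alpha_t\in(0,1]$ for each backup, possibly using the past. We require that, almost surely, $\sum_{t:s_t=s}\alpha_t=\infty$ for every $s$ and $\sum_t\alpha_t^2<\infty$.

**Definition 3.1 (Safety).** A curve is *safe at $\gamma$* if $v_t\to v_\pi$ almost surely for every finite MRP with discount factor $\gamma$, every initial table, and every schedule. Its *critical horizon* is the infimum of $1/(1-\gamma)$ over the discount factors at which it is unsafe.

To *relax* a state $s$ is to solve $e(s)=(Ce)(s)$ for $e(s)$ with the other entries held fixed. When $C_{ss}<1$, many small backups of $s$ approximate this operation, so our counterexamples can be described as sequences of relaxations.

## 4 Can an Arbitrarily Small Violation Cause Divergence?

A tiny negative weight has little effect on any single backup. Our construction stores several values and passes them through that weight repeatedly, so that its effect accumulates.

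**Counterexample 4.1.** Suppose $h_m>h_{m-1}$ and $\ell>0$. Arrange $m+6$ states in a ring,

$$r_1\to r_2\to r_3\to r_4\to r_5\to g_0\to g_1\to\cdots\to g_m\to r_1 .$$

Each *register* $r_i$ advances with probability $\nu:=\sqrt{1-\gamma}$ and otherwise transitions to itself. Each *corridor* state $g_j$ always advances. All rewards are zero. For every $\gamma$ sufficiently close to 1, there are deterministic schedules and initial tables for which $\|v_t\|_\infty\to\infty$ with probability arbitrarily close to one.

We give the calculation in the limit $\nu\to0$. Appendix A.3 justifies the limit and accounts for sampling. Identifying each state with its value, the relaxations become

$$
\begin{aligned}
r_i&\gets r_{i+1}\quad(i\le4),\\
g_j&\gets\sum_{n=1}^{m-j}c_ng_{j+n}+h_{m-j}\,r_1,\\
r_5&\gets r_1+\frac1\ell\sum_{j=0}^mh_j(g_j-r_1).
\end{aligned}\tag{3}
$$

Regard $(r_1,r_2,r_3,r_4)$ as a queue, and define two operations.

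- *Copy:* relax $g_m,g_{m-1},\dots,g_0$, and then $r_5,r_1,r_2,r_3,r_4$.
- *Skip:* relax $g_0,g_m$, and then $r_5,r_1,r_2,r_3,r_4$.

Both remove the head of the queue and append the new value of $r_5$. A copy fills the corridor with the head and appends it unchanged.

A *pass* consists of copy, skip, skip, copy. Apply it to the queue $(0,y,z,w)$. The first copy clears the corridor. The first skip sets $g_0=h_my$ and $g_m=y$, and appends $\theta y$. The second sets $g_0=c_my+h_mz$ and $g_m=z$, and appends $\theta z-\phi y$. Here

$$\theta:=\frac{h_m+\sum_{j\ge m}h_j}{\ell},\qquad \phi:=-\frac{c_m}{\ell}>0 .$$

The rules in (3) commute with adding a constant to all values, so a pass maps

$$(x,\ x+y,\ x+z,\ w)\mapsto(x,\ x+\theta y,\ x+\theta z-\phi y,\ w).$$

Start from $(1,0,0,0)$. After $n$ passes, the third entry is $1+\xi$, where

$$\xi:=\theta^{n-1}(n\phi-\theta). \tag{4}$$

Choose $n=1$ if $\theta\le0$, and $n=\lceil\theta/\phi\rceil+1$ otherwise. Then $\xi>0$. Relaxing $r_1,r_2,r_3,r_1,r_2,r_3$ now leaves the queue at $(1+\xi,0,0,0)$. Repeating this whole period multiplies the error by $1+\xi$ each time.

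## 5 Safety at Every Discount Factor Requires Recency

Counterexample 4.1 supplies a converse to the convergence result of Daley et al. (2024).

**Proposition 5.1.** *A curve is safe at every $\gamma<1$ if and only if it satisfies the weak recency heuristic. If $h_m>h_{m-1}$, then for every $\gamma$ sufficiently close to 1, divergence occurs in an irreducible, aperiodic MRP with zero rewards and at most $m+6$ states.*

*Proof.* See Appendix A.3. ∎

Daley et al. (2024, Sec. 7) concluded that the heuristic is not necessary, because (2) permits small violations at a fixed discount factor. Proposition 5.1 shows that no such violation survives all discount factors, whatever argument replaces (2). The number of states needed does not depend on the size of the violation.

## 6 How Long Can a Violation Remain Harmless?

For a violation of size $\varepsilon$, the gain in (4) can be exponentially small in $1/\varepsilon$. We now show that this is sometimes unavoidable. We start from a convex return whose curve has one flat step and tilt that step upward.

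**Definition 6.1 (Perturbed Return).** Fix $3\le m<N\le\infty$. Let $(b_n)_{n\ge1}$ be nonnegative weights summing to one, with $b_n>0$ exactly when $n\le N$ and $n\ne m$. The *perturbed return* has weights

$$c_m=-\varepsilon,\qquad c_n=(1+\varepsilon)b_n\quad(n\ne m).$$

It is *truncated* if $N<\infty$. It is *long-tailed* if $N=\infty$, $\inf_{n>m}b_{n+1}/b_n>0$, and $\sum_n n^2b_n<\infty$.

The resulting curve rises once, by $\varepsilon$. Taking $b_n\propto\lambda^n$ on the allowed indices gives perturbed versions of truncated and full $\lambda$-returns. In both cases, (2) holds only up to a horizon of order $1/\varepsilon$. For truncated returns, this is the right order.

**Proposition 6.2.** *For a truncated return, there are constants $a_1,a_2>0$, depending only on $b$, such that for all sufficiently small $\varepsilon>0$ the curve is safe if $1/(1-\gamma)\le a_1/\varepsilon$ and unsafe if $1/(1-\gamma)\ge a_2/\varepsilon$.*

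*Proof.* See Appendix A.4. ∎

A long tail changes the answer exponentially.

**Proposition 6.3.** *For a long-tailed return, there are constants $a_1,a_2>0$, depending only on $b$, such that for all sufficiently small $\varepsilon>0$ the curve is safe if $1/(1-\gamma)\le\exp(a_1/\varepsilon)$ and unsafe if $1/(1-\gamma)\ge\exp(a_2/\varepsilon)$.*

*Proof.* See Appendix A.6. ∎

| Return | Horizon certified by (2) | Critical horizon |
|---|---|---|
| Convex | $\infty$ | $\infty$ |
| Truncated, rise $\varepsilon$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| Long-tailed, rise $\varepsilon$ | $\Theta(1/\varepsilon)$ | $\exp(\Theta(1/\varepsilon))$ |

Informally, truncation lets a distant change reach a state through the negative weight alone. With a long tail, the same change also arrives through positive weights, which mask it.

Reweighting the maximum norm cannot establish Proposition 6.3. On a long deterministic cycle, the spectral radius of the entrywise absolute value of $C$ approaches the left side of (2). Once this radius exceeds one, $C$ contracts no weighted maximum norm.

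We instead measure the *history* of each table entry. For a finite sequence $f=(f(0),\dots,f(T))$ and a set of times $\pi=\{t_1<\dots<t_n\}$, let $\|f\|_\pi$ be the $p$-norm of the successive differences of $(0,f(t_1),\dots,f(t_n),0)$. Then

$$\|f\|_{\rm var}:=\max_\pi\|f\|_\pi$$

is a version of the classical $p$-variation norm (Young, 1936), and it dominates $\|f\|_\infty$.

An entry samples its target when updated and holds that value until its next update. For a set of times $A$ containing 0, define the *hold operator* $Z_Af:=f\circ\sigma_A$, where $\sigma_A(t):=\max\{a\in A:a\le t\}$. Holds never increase $\|\cdot\|_{\rm var}$. Our main technical result is that a particular signed average of holds almost shares this property.

**Proposition 6.4.** *Let $0<\eta\le1$, $p=1+\eta$, and $\kappa=\eta/1280$. For any two holds, the operator*

$$Q:=\tfrac14(I+2Z_A+Z_AZ_B)-\kappa(Z_B-Z_AZ_B)$$

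*satisfies $\|Qf\|_{\rm var}\le(1+2^{-1/\eta})\|f\|_{\rm var}$ for every $f$.*

*Proof.* See Appendix A.5. ∎

The triangle inequality would give a factor of $1+2\kappa$. Choosing $p$ just above one makes the excess exponentially small.

## 7 Other Curves and Other Schedules

The normalization $h_0=1$ excludes no useful curve. A positive $h_0$ can be absorbed into the step size. If $h_0\le0$, the error at a state leading directly to a correctly valued absorbing state is multiplied by $1-\alpha h_0\ge1$ at each backup.

Some decay assumption is needed in Proposition 5.1. The sequence $(1,0.5,0.6,0.6,\dots)$ violates the heuristic but satisfies (2) for all $\gamma<1$. We have not resolved sequences that tend to zero without being summable, nor the critical horizon for violations outside Definition 6.1.

Our counterexamples use on-policy returns but choose which state to update. They do not imply divergence when updates follow a single trajectory. The results in Section 6 are asymptotic in $\varepsilon$, and we have not optimized their constants.

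## 8 Conclusion

Among summable curves, the weak recency heuristic exactly characterizes convergence for every discount factor and update order. The cost of a small violation depends on the tail of the return. The contraction test is optimal up to a constant for the truncated returns we studied, and exponentially conservative for the long-tailed ones. Daley et al. (2024) found experimentally that long tails improve credit assignment. Our results show that they can also protect convergence when the heuristic is slightly violated.

## References

E. Asarin, V. Kozyakin, M. Krasnosel'skii, and N. Kuznetsov. *Stability Analysis of Desynchronized Discrete Systems* (in Russian). Nauka, 1992.

D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

B. Daley, M. C. Machado, and M. White. Demystifying the recency heuristic in temporal-difference learning. *Reinforcement Learning Conference*, 2024. arXiv:2406.12284.

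A. H. Klopf. Brain function and adaptive systems: A heterostatic theory. Technical report, Air Force Cambridge Research Laboratories, 1972.

V. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. *Automation and Remote Control*, 51:754–759, 1990.

A. Moore and C. Atkeson. Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, 13:103–130, 1993.

R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

*Tabular TD descends the absolute Bellman error*. arXiv:2612.31756, 2026.

J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

C. Watkins. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge, 1989.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67:251–282, 1936.

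## A Proofs

We begin with two lemmas that connect deterministic calculations to sampled backups.

### A.1 A Criterion for Divergence

Let $D_s$ be the projection onto coordinate $s$. The *flow* of $s$ for time $T>0$ is the matrix $\exp(TD_s(C-I))$. If $C_{ss}<1$, it tends to the relaxation of $s$ as $T\to\infty$. We only relax states with $C_{ss}<1$.

**Lemma A.1.** *Suppose rewards are zero and some finite product $M$ of flows and relaxations, involving every state, has spectral radius greater than one. Then deterministic schedules and initial tables exist for which $\|e_t\|_\infty\to\infty$ with probability arbitrarily close to one.*

*Proof.* By continuity of the spectral radius, we may assume that $M$ contains only flows. Repeat their sequence periodically. In period $j$, replace a flow of duration $T$ by $n_j:=n_0j^2$ backups with step size $T/n_j$. For large $n_0$, this is a valid schedule.

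The random matrix $M_j$ of period $j$ is a product of $O(n_j)$ independent matrices of the form $I+O(1/n_j)$. Its mean is $M+O(1/n_j)$. Revealing the factors one at a time gives a martingale with increments $O(1/n_j)$, so $\mathbb E\|M_j-M\|^2=O(1/n_j)$. By Chebyshev's inequality and a union bound, for any fixed $\zeta>0$, all periods satisfy $\|M_j-M\|\le\zeta$ with probability $1-O(1/n_0)$.

Write $x=x'+x''$, where $x'$ lies in the real invariant subspace of $M$ belonging to its eigenvalues of largest modulus, and $x''$ lies in the complementary invariant subspace. There are norms on these subspaces and constants $a'>a''>1$ with $\|Mx'\|\ge a'\|x'\|$ and $\|Mx''\|\le a''\|x''\|$. Set $\|x\|=\max(\|x'\|,\|x''\|)$ and $\zeta=(a'-a'')/2$.

On the event above, every $M_j$ preserves the cone $\|x''\|\le\|x'\|$ and expands its vectors by at least $(a'+a'')/2>1$. A nonzero initial error in this cone therefore diverges along the ends of periods. Partial products within a period are uniformly bounded, so it diverges along all times. ∎

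### A.2 A Criterion for Safety

Consider the undiscounted process on sites $k=0,1,2,\dots$ given by

$$x_{t+1}(k)=(1-a_{t,k})x_t(k)+a_{t,k}\sum_{n\ge1}c_nx_t(k+n),\qquad a_{t,k}\in[0,1]. \tag{5}$$

We say that $c$ has *growth at most $\rho\ge1$* if there is a constant $K$ such that $|x_t(0)|\le K\rho^l$ whenever $x_0$ is the indicator of site $l$, for all $l$, $t$, and $(a_{t,k})$. Induction on $t$ gives $|x_t(k)|\le(\sum_n|c_n|)^{l-k}$ for $k\le l$, so the growth is always at most $\sum_n|c_n|$.

**Lemma A.2.** *If $c$ has growth at most $\rho$, then the curve is safe at every $\gamma<1/\rho$.*

Step 2 below follows the principle from desynchronized systems that stability under all orders implies tolerance of bounded disturbances (Asarin et al., 1992). Step 3 adapts the noise decomposition of Tsitsiklis (1994).

*Proof.* Fix the MRP. Norms are maximum norms, and $K$ denotes constants independent of the schedule. For $U\subseteq\mathcal S$, the *$U$-system* is (1) with errors that vanish outside $U$, updates only in $U$, and arbitrary disturbances $d_t$ in place of $\omega$. A *round* is a time interval in which every state of $U$ receives total step size at least one. Steps 1 and 2 concern fixed sequences of updates.

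*Step 1: without disturbances, a fixed number of rounds halves the error.* Draw an auxiliary trajectory $(S_k)$ from $S_0=s$. Run (5) with

$$x_0(k)=\gamma^ke_0(S_k),\qquad a_{t,k}=\alpha_t\mathbf 1[S_k=s_t].$$

By the Markov property and induction on $t$,

$$\mathbb E[x_t(k)\mid S_0,\dots,S_k]=\gamma^ke_t(S_k).$$

In particular, $e_t(s)=\mathbb E\,x_t(0)$. Since $\gamma\rho<1$, we can fix $l$ such that the initial values at sites beyond $l$ contribute at most $\|e_0\|/4$ to $|x_t(0)|$, at all times.

The remaining part of $x_t$ is supported on $\{0,\dots,l\}$. Put $\beta=2\sum_n|c_n|$ and $\mu_t=\max_{k\le l}\beta^k|x_t(k)|$ for this part. Each target satisfies $\beta^k|\sum_nc_nx_t(k+n)|\le\mu_t/2$, so $\mu_t$ is nonincreasing. Sites with $S_k\notin U$ remain zero. At every other site, $\prod_t(1-a_{t,k})\le1/2$ over a round. Each round thus multiplies $\mu_t$ by at most $3/4$. As $\mu_0\le\beta^l\|e_0\|$, there is a fixed $n_*$ such that $\|e_t\|\le\|e_0\|/2$ after $n_*$ rounds.

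*Step 2: bounded disturbances.* We claim that, if $|d_t|\le\bar d$, then

$$\sup_t\|e_t\|\le K(\|e_0\|+\bar d),\qquad \limsup_t\|e_t\|\le K\bar d. \tag{6}$$

The first bound is for any finite or infinite sequence of updates. The second assumes infinitely many rounds.

We use induction on $|U|$, with the empty set being trivial. Divide time into consecutive shortest rounds, the last possibly incomplete. In each, some state $s\in U$ receives total step size at most two. Within that round, let

$$y_t=\|e_{\rm start}\|+\bar d+\max_{{\rm start}\le u\le t}|e_u(s)|.$$

The other coordinates follow the $(U\setminus\{s\})$-system with disturbances $d_t+C_{s_ts}e_t(s)$. The induction hypothesis gives $\|e_t\|\le Ky_t$. Hence $y_t$ increases only when $s$ is updated, and then by a factor of at most $1+K\alpha_t$.

It follows that $\|e_t\|\le K(\|e_{\rm start}\|+\bar d)$ throughout one round, and therefore throughout $n_*$ rounds with a larger constant. By linearity and Step 1, each block of $n_*$ complete rounds satisfies $\|e_{\rm end}\|\le\frac12\|e_{\rm start}\|+K\bar d$. Iterating proves (6).

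*Step 3: sampling noise.* Let $\bar e_t=1+\max_{u\le t}\|e_u\|$, and let $\mathbf 1_s$ be the indicator vector of $s$. The martingale $\sum_t\alpha_t\omega_t\mathbf 1_{s_t}/\bar e_t$ has bounded increments and almost surely summable conditional variances, so it converges almost surely. Fix such a sample path and $\zeta>0$. Choose $t_0$ so that every sum of consecutive terms from $t_0$ onward has norm at most $\zeta$.

Define $W_{t_0}=0$ and $W_{t+1}=(I-\alpha_tD_{s_t})W_t+\alpha_t\omega_t\mathbf 1_{s_t}$. In $W_t(s)$, the martingale term at time $u$ has coefficient

$$\bar e_u\prod_{u<j<t}\big(1-\alpha_j\mathbf 1[s_j=s]\big).$$

This is nonnegative, nondecreasing in $u$, and at most $\bar e_t$. Summation by parts gives $\|W_t\|\le\zeta\bar e_t$.

The difference $e_t-W_t$ follows the $\mathcal S$-system with disturbances $(CW_t)(s_t)$. The first bound in (6) yields $\bar e_t\le K(\bar e_{t_0}+\zeta\bar e_t)$, so $\bar e_t$ is bounded once we take $\zeta<1/(2K)$. The second yields $\limsup_t\|e_t\|\le K\zeta\sup_t\bar e_t$. Letting $\zeta\to0$ completes the proof. ∎

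### A.3 Proofs of Counterexample 4.1 and Proposition 5.1

A convex return has growth at most one, so it is safe at every $\gamma<1$ by Lemma A.2. Any other curve has some $c_m<0$.

Consider a ring of corridor states and at least two registers, with $\gamma=1-\nu^2$. Write $s^+$ for the next state on the ring and $P_0$ for the transition matrix at $\nu=0$. Put

$$w=\sum_ih_i\gamma^iP^ie,\qquad w_0=\sum_ih_iP_0^ie.$$

We have $(C-I)e=(\gamma P-I)w$. Its entry at $s$ is $\gamma w(s^+)-w(s)$ for a corridor state, and $\gamma\nu(w(s^+)-w(s))-\nu^2w(s)$ for a register. Also,

$$\|\gamma^iP^i-P_0^i\|_\infty\le\min(2,3i\nu).$$

After each register row is divided by $\nu$, dominated convergence shows that $C-I$ tends to the map

$$e\mapsto\big(w_0(s^+)-w_0(s)\big)_{s\in\mathcal S}. \tag{7}$$

The approximation error is $O(\nu)$ if $\sum_i i|h_i|<\infty$.

*Case $\ell>0$.* In Counterexample 4.1,

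$$w_0(r_i)=\ell e(r_i),\qquad w_0(g_j)=\ell e(r_1)+\sum_{i=0}^{m-j}h_i\big(e(g_{j+i})-e(r_1)\big).$$

The diagonal entries of (7) are $-\ell$ for registers and $-1$ for corridor states. Scaling a row does not change its relaxation. Thus, for small $\nu$, every state has $C_{ss}<1$, and the relaxations converge to those of (7), which are the rules in (3).

The period in Section 4 involves every state. In the limit, its outcome depends only on the initial queue, since the first copy overwrites all other entries before reading them. Its matrix is therefore block triangular and has eigenvalue $1+\xi$. The spectral radius remains above one for small $\nu$, and Lemma A.1 applies.

*Case $\ell=0$.* Use the ring $r_1\to g_1\to r_2\to g_2\to r_1$. Let $d_1=e(g_1)-e(r_2)$ and $d_2=e(g_2)-e(r_1)$. By (7), in the limit, relaxing $g_i$ sets $d_i=0$, and the flow of $r_i$ for time $2/\nu$ adds $2d_i$ to $e(r_i)$.

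Relax $g_2$ and run the flow of $r_1$, which gives $d_2=-2d_1$. Then relax $g_1$ and run the flow of $r_2$. The result is four times the original $d_1$. The limiting product has eigenvalue four, so Lemma A.1 again applies.

*Case $\ell<0$.* In the one-state MRP, $C-1=-(1-\gamma)\sum_ih_i\gamma^i$ is positive for $\gamma$ near one. Apply Lemma A.1 to a single flow. ∎

### A.4 Proof of Proposition 6.2

The growth is at most $\sum_n|c_n|=1+2\varepsilon$, so Lemma A.2 gives the safety claim.

For divergence, take a deterministic cycle with zero rewards, divided into three blocks of length $2N+m$. Suppose one block holds a vector $x$ and the others hold zero. Number its states from 0 in the direction of motion. A *move* has three stages:

1. Relax its states $N+m$, $N$, and $0$, in that order.
2. Relax the preceding block from last state to first.
3. Relax the original block from last state to first.

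The third stage resets the original block to zero. The move therefore leaves a vector $M(\varepsilon,\gamma)x$ in the preceding block and zero elsewhere. The entries of $M$ are polynomials in $\varepsilon$ and $\gamma$.

Take $\gamma=1$ and $x=\mathbf 1$. The first stage produces, in order,

$$1-c_N,\qquad 1+\varepsilon c_N,\qquad 1+\varepsilon c_N^2 .$$

Of the original block, the second stage reads only states $0,\dots,N-1$. The state $j$ steps before state 0 thus receives $1+\varepsilon c_N^2q_j$, where $q_0=1$ and $q_j=\sum_{n\le j}c_nq_{j-n}$. At $\varepsilon=0$ we have $q_j\ge b_1^j>0$.

Consequently, $M(0,1)$ is a stochastic matrix, and every entry of $\partial_\varepsilon M(0,1)\mathbf 1$ is positive. The matrix $M(0,1)$ also has a positive column: every output gives positive weight to the new value of state 0, which is a convex combination of the entries of $x$. Its eigenvalue 1 is therefore simple, with a probability vector $\varpi$ as left eigenvector.

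By first-order perturbation of a simple eigenvalue, $M(\varepsilon,\gamma)$ has an eigenvalue

$$1+a\varepsilon+O\big(\varepsilon^2+(1-\gamma)\big),\qquad a=\varpi^\top\partial_\varepsilon M(0,1)\mathbf 1>0 .$$

It exceeds one when $\varepsilon$ and $(1-\gamma)/\varepsilon$ are small enough. Three consecutive moves return to the original block and involve every state, so Lemma A.1 applies. ∎

### A.5 Proof of Proposition 6.4

For an interval of times $J$, let $V_J(f)$ be the largest $p$-norm of the successive differences of a subsequence of $f|_J$, without padding by zeros.

Given $\pi$ and $A$, group the times in $\pi$ by their value of $\sigma_A$. To a group $t_1<\dots<t_n$ with common value $a$, associate the interval $[a,t_n]$. These intervals are disjoint, and we denote their collection by $\mathcal J(\pi,A)$. We first show that averaging with a hold dissipates variation on them.

**Lemma A.3.** *For $p=1+\eta\in(1,2]$,*

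$$\big\|\tfrac12(f+Z_Af)\big\|_\pi^p+\frac{\eta}{64}\sum_{J\in\mathcal J(\pi,A)}V_J(f)^p\le\|f\|_{\rm var}^p .$$

*Proof.* Call the sum of the $p$th powers of a sequence's absolute increments its *score*. Begin with the values of $\frac12(f+Z_Af)$ along $\pi$, padded by zeros. We replace the groups one at a time by possibly empty subsequences of $f|_J$, increasing the score by at least $\frac\eta{64}V_J(f)^p$ each time. The final sequence is a padded subsequence of $f$, which will prove the lemma.

Consider one group, with $J=[a,t_n]$, and let $L$ and $R$ be its current left and right neighbors. Translating and reflecting all values, assume $f(a)=0$ and $z:=f(t_1)\ge0$. Put

$$z'=f(t_n),\qquad E=V_{[a,t_1]}(f),\qquad D=V_{[t_1,t_n]}(f),\qquad\Lambda=|L-z|^p-|L|^p .$$

Let $\Phi$ be the largest score obtained by placing a subsequence of $f|_J$ between $L$ and $R$. We may use $f(a)$ alone, a subsequence attaining $D$, or subsequences attaining both $E$ and $D$. Such subsequences can be taken to include their intervals' endpoints. These three choices give

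$$
\begin{aligned}
\Phi&\ge\Phi_0:=|L|^p+|R|^p,\\
\Phi&\ge\Phi_1:=|L-z|^p+D^p+|z'-R|^p,\\
\Phi&\ge\Phi_1+E^p-\Lambda .
\end{aligned}\tag{8}
$$

The current score from $L$ to $R$ is at most $|L-z/2|^p+2^{-p}D^p+|z'/2-R|^p$. By convexity of the last term and the inequality $\frac12-2^{-p}\ge\eta/4$, the best replacement gains

$$G\ge\tfrac12(\Phi-\Phi_0)+\Gamma+\tfrac12(\Phi-\Phi_1)+\tfrac\eta4D^p, \tag{9}$$

where $\Gamma:=\frac12(|L|^p+|L-z|^p)-|L-z/2|^p\ge0$. We claim that

$$\tfrac12(\Phi-\Phi_0)+\Gamma\ge\tfrac{\eta}{32}\Lambda. \tag{10}$$

This is immediate if $\Lambda\le0$. Otherwise, $z>0$ and $L<z/2$, and there are two cases.

If $L\ge-z$, then $[L-z,L]\subseteq[-2z,2z]$. On this interval, $|x|^p$ is strongly convex with parameter $\eta(2z)^{p-2}$. Hence

$$\Gamma\ge\tfrac{z^2}{8}\eta(2z)^{p-2}=\tfrac\eta{32}(2z)^p\ge\tfrac\eta{32}\Lambda .$$

If $L=-u<-z$, average the scores of the empty replacement and the replacement $(z)$, with weights $z/(u+z)$ and $u/(u+z)$. The same average of $L$ and $z$ is zero, so convexity gives $\Phi\ge|R|^p+u(u+z)^\eta$. Therefore

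$$\Phi-\Phi_0\ge u\big((u+z)^\eta-u^\eta\big)\ge\eta uz(u+z)^{\eta-1}\ge\tfrac\eta2z(u+z)^\eta\ge\tfrac\eta4\Lambda,$$

where the last step uses $\Lambda\le pz(u+z)^\eta$. This proves (10).

Combining (8), (9), and (10), and using $\Phi-\Phi_1\ge0$, we obtain

$$G\ge\tfrac\eta{32}\big(\Lambda+\Phi-\Phi_1+D^p\big)\ge\tfrac\eta{32}(E^p+D^p)\ge\tfrac\eta{64}V_J(f)^p,$$

since $V_J(f)\le E+D$. ∎

We now prove the proposition. Normalize $\|f\|_{\rm var}=1$ and fix $\pi$. Define

$$
\begin{aligned}
X_1&=\big\|\tfrac12(f+Z_Af)\big\|_\pi,&Y_1^p&=\sum_{J\in\mathcal J(\pi,A)}V_J(f)^p,\\
X_2&=\big\|\tfrac12(f+Z_Bf)\big\|_{\sigma_A(\pi)},&Y_2^p&=\sum_{J'\in\mathcal J(\sigma_A(\pi),B)}V_{J'}(f)^p .
\end{aligned}
$$

With $\mu=\eta/64$, Lemma A.3 gives $X_i^p+\mu Y_i^p\le1$ for $i=1,2$. Let $g=Z_Bf-Z_AZ_Bf$. Since

$$Qf=\tfrac14(f+Z_Af)+\tfrac14Z_A(f+Z_Bf)-\kappa g,$$

we have $\|Qf\|_\pi\le\frac12(X_1+X_2)+\kappa\|g\|_\pi$.

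On an interval $J=[a,t_n]\in\mathcal J(\pi,A)$, we have $g(a)=0$ and

$$g(t)=\big(f(\max(a,\sigma_B(t)))-f(a)\big)+\mathbf 1[\sigma_B(t)>a]\,\big(f(a)-f(\sigma_B(a))\big).$$

The first term has variation at most $V_J(f)$. The second vanishes unless $B$ meets $(a,t_n]$. In that case, its variation is at most $V_{J'}(f)$, where $J'\in\mathcal J(\sigma_A(\pi),B)$ contains $a$. Distinct intervals $J$ of this kind give distinct $J'$, because a time in $B$ separates their left endpoints. Minkowski's inequality yields

$$\Big(\sum_JV_J(g)^p\Big)^{1/p}\le Y_1+Y_2 .$$

Also, $|g|\le V_J(g)$ on $J$. An increment between adjacent groups $J_1,J_2$ therefore contributes at most $2V_{J_1}(g)^p+2V_{J_2}(g)^p$ to $\|g\|_\pi^p$. Each group takes part in two such increments, counting those to the padding. Including increments within groups, we get $\|g\|_\pi^p\le5\sum_JV_J(g)^p$, and so $\|g\|_\pi\le5(Y_1+Y_2)$.

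Finally, $10\kappa=\mu/2\le\mu^{1/p}/2$. Hölder's inequality, with conjugate exponent $p/\eta$, gives

$$\|Qf\|_\pi\le\frac12\sum_{i=1}^2\Big(X_i+\tfrac12\mu^{1/p}Y_i\Big)\le\big(1+2^{-p/\eta}\big)^{\eta/p}\le1+2^{-1/\eta}.\qquad∎$$

### A.6 Proof of Proposition 6.3

**Safety.** We bound the growth of (5) and apply Lemma A.2. Let $x_0$ be the indicator of site $l$, so all later sites remain zero. The final value at site 0 is affine in each $a_{t,k}$ separately, so it suffices to consider $a_{t,k}\in\{0,1\}$. Simultaneous updates can be performed one at a time in increasing order of $k$, because each site reads only larger sites.

Let $f_k$ be the resulting history of site $k$, and let $u_k=\sum_nc_nf_{k+n}$. Let $Z_k$ be the hold that samples at time 0 and immediately after each update of $k$. Then

$$f_k=Z_ku_k+d_k\chi_k,$$

where $\chi_k$ indicates the times before the first update of $k$, and $d_k=f_k(0)-u_k(0)$. This linear system is triangular, and $\sum_k|d_k|\le2+2\varepsilon$. By superposition, it suffices to treat one source at a site $l'\le l$:

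$$f_k=0\ \ (k>l'),\qquad f_{l'}=\chi_{l'},\qquad f_k=Z_ku_k\ \ (k<l').$$

Define $\bar u_k=\sum_nb_nf_{k+n}$ and $\hat u_k=2u_k-\bar u_k=(1+2\varepsilon)\bar u_k-2\varepsilon f_{k+m}$. For $k<l'$,

$$f_k=\tfrac12Z_k\hat u_k+\tfrac12\sum_nb_nZ_kf_{k+n}. \tag{11}$$

For an exponent $p$ to be chosen below, put

$$F_k=\max_{j\ge k}\max\big(\|f_j\|_{\rm var},\|\hat u_j\|_{\rm var}\big).$$

Then $F_{l'}\le2$, and the triangle inequality gives $F_k\le(1+4\varepsilon)F_{k+1}$ for $k<l'$. We improve this estimate whenever $k<l'-m$.

Substituting $f_{k+m}=Z_{k+m}u_{k+m}$ gives

$$\hat u_k=(1+2\varepsilon)\bar u_k+2\varepsilon^2Z_{k+m}f_{k+2m}-2\varepsilon(1+\varepsilon)\sum_{j\ne m}b_jZ_{k+m}f_{k+m+j}. \tag{12}$$

In $\bar u_k$, expand $f_{k+1}$ and $f_{k+2}$ using (11). Within each of these two expansions, expand $f_{k+m}$ once more. This writes $\bar u_k$ as a convex combination of sequences with norm at most $F_{k+1}$.

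For each $j\ne m$, let $i=2$ if $j=1$, and $i=1$ otherwise. The combination contains the following terms, which are distinct for distinct $j$.

| Term | Weight |
|---|---|
| $f_{k+m+j}$ | $b_{m+j}$ |
| $Z_{k+i}f_{k+m+j}$ | $\frac12b_ib_{m+j-i}$ |
| $Z_{k+i}Z_{k+m}f_{k+m+j}$ | $\frac14b_ib_{m-i}b_j$ |

All three weights are positive, because $m\ge3$ and $i\ne j$. The lower bound on $b_{n+1}/b_n$ gives a constant $a>0$, depending only on $b$, such that all three are at least $ab_j$ for every $j\ne m$. Set

$$\kappa=\frac{2\varepsilon(1+\varepsilon)}{a},\qquad\eta=1280\kappa,\qquad p=1+\eta,$$

and take $\varepsilon$ small enough that $\eta\le1$.

From the three terms, take weights $ab_j/4$, $ab_j/2$, and $ab_j(1/4+\kappa)$, respectively. Together with the $j$th negative term in (12), they form exactly $ab_jQf_{k+m+j}$, where $Q$ is the operator of Proposition 6.4 with $Z_A=Z_{k+i}$ and $Z_B=Z_{k+m}$.

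All remaining weights are nonnegative. The coefficients in (12) sum to one, as do those of each $Q$. Hence $\hat u_k$ is a convex combination of sequences with norm at most $\rho F_{k+1}$, where $\rho:=1+2^{-1/\eta}$. By (11), $F_k\le\rho F_{k+1}$.

It follows that $\|f_0\|_\infty\le F_0\le2(1+4\varepsilon)^m\rho^{l}$, so $c$ has growth at most $\rho$. Lemma A.2 gives safety whenever $1/(1-\gamma)\le2^{1/\eta}$. Since $\eta=\Theta(\varepsilon)$, this proves the first claim.

**Divergence.** We quantify Counterexample 4.1, with constants depending only on $b$. As $\varepsilon\to0$, both $\ell$ and $\theta$ tend to positive limits, and $\phi=\varepsilon/\ell$. The period therefore contains $O(1/\varepsilon)$ relaxations, and (4) gives

$$\xi\ge\phi\,\theta^{n-1}\ge\exp(-O(1/\varepsilon)).$$

Because $\sum_nn^2b_n<\infty$, the sum $\sum_ii|h_i|$ is bounded uniformly in $\varepsilon$. By Appendix A.3, each relaxation has norm $O(1)$ and lies within $O(\nu)$ of its limit. The period matrix $M_\nu$ and its limit $M_0$ thus have norms at most $\exp(O(1/\varepsilon))$ and differ by at most $\nu\exp(O(1/\varepsilon))$. Since $1+\xi$ is an eigenvalue of $M_0$,

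$$\big|\det\big((1+\xi)I-M_\nu\big)\big|\le\nu\exp(O(1/\varepsilon)).$$

For a sufficiently large constant $a_2$, the right side is less than $\xi^{m+6}$ whenever $\nu^2=1-\gamma\le\exp(-a_2/\varepsilon)$. One of the $m+6$ eigenvalues of $M_\nu$ is then at distance less than $\xi$ from $1+\xi$, so its modulus exceeds one. Lemma A.1 completes the proof. ∎
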